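# Implicit Regularization Can Fail with One Surplus Column: Wrong Limits and Divergence of Gradient Descent in Matrix Completion

Claude

*Autonomous unpublished manuscript*

**Abstract.** Vanilla gradient descent with spectral initialization completes an incoherent, well-conditioned, low-rank positive semidefinite matrix from a nearly linear number of entries, provided the factor has the correct number of columns. We show that this proviso cannot be relaxed by even one column.

Let $M^\star=xx^\top$ with $x$ uniform on the unit sphere of $\mathbb R^n$. Observe its entries without noise at rate $p$, and run the algorithm with two columns and a fixed step size at most $1/5$. The following holds with probability tending to one.

- If $(\log n/n)^{1/3}\ll p\ll1$, the iterates converge to a global minimizer of the loss, but the matrix they produce is $M^\star+\sqrt{\log n/(2np)}\,(e_ie_i^\top+o(1))$, where $i$ maximizes $|x_i|$. The final error has the same order as the initial one.
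- If $\log^{10}n/n\le p\ll(\log n/n)^{1/3}$, the iterates diverge doubly exponentially.

At every sampling rate between $\log^{10}n/n$ and a small constant, we also give a deterministic matrix of bounded incoherence on which one of these failures occurs with probability at least $1-p-o(1)$.

## 1 Introduction

### 1.1 Matrix completion via gradient descent

Suppose a positive semidefinite matrix $M^\star\in\mathbb R^{n\times n}$ of rank $r$ is observed on a symmetric set $\Omega$. The pairs $(i,j)$ with $i\le j$ belong to $\Omega$ independently with probability $p$. A natural estimator minimizes

$$f(X)=\frac1{4p}\big\|\mathcal P_\Omega(XX^\top-M^\star)\big\|_F^2 ,$$

where $\mathcal P_\Omega$ sets the unobserved entries to zero.

Ma, Wang, Chi and Chen [MWCC20, Theorem 2] analyzed gradient descent on this loss over $X\in\mathbb R^{n\times r}$, started at the spectral estimate. For a $\mu$-incoherent matrix with bounded condition number, they proved linear convergence with a constant step size once $np\gtrsim\mu^3r^3\log^3n$. No projection or penalty is needed, because the rows of the iterates stay small by themselves. They called this *implicit regularization*.

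### 1.2 What if the rank is overestimated?

The rank is rarely known exactly, and it is common to allow a few extra columns. There are good reasons to expect this to cost only speed. In Gaussian matrix sensing, gradient descent from a good initial point still recovers the truth, at a sublinear rate [ZKHC24]. In matrix completion, it reaches high accuracy if the spectral estimate is first multiplied by a very small number [MF24].

With extra columns the loss has incorrect global minimizers, so the outcome depends on the trajectory. The question is whether implicit regularization steers the unmodified algorithm away from them.

### 1.3 This paper

We show that it does not, already for a noiseless rank-one matrix fitted with two columns. Our results hold whenever the underlying vector has a mildly distinguished largest entry (Definition 1), as a random vector does. For a constant step size there are two regimes, separated by a sample size of order $\mu^{1/3}n^{5/3}$.

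- **Above this size, and up to a small constant sampling rate, gradient descent converges to a wrong matrix.** We identify the limit, including its leading constant. Reducing the step size does not help.
- **Below this size, and down to $n\log^{10}n$ samples, gradient descent diverges.**

### 1.4 Notation

We write $\|\cdot\|$ for the Euclidean or spectral norm and $\|\cdot\|_\infty$ for the largest absolute entry. The $i$th row of $X$ is $X_i$. For a set $T$, the vector $v_T$ agrees with $v$ on $T$ and vanishes elsewhere, and $M_{TT'}$ denotes a submatrix. The all-ones matrix is $J$, and $\circ$ is the entrywise product.

The symbols $C$, $O(\cdot)$ and $\lesssim$ involve absolute constants only. The symbol $o(1)$ refers to $n\to\infty$ with the parameter $\epsilon$ below held fixed, uniformly over the admissible $x$, $p$ and step sizes.

## 2 The surplus column: a case study

This section is heuristic and is not used in the proofs.

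Let $M^\star=xx^\top$, where $x$ is a unit vector whose first entry is several times larger than the others. View $\Omega$ as a graph. Let $N$ be the neighborhood of vertex 1, and put $\nu=x_N/\|x_N\|$.

The sampling error $p^{-1}\mathcal P_\Omega(M^\star)-M^\star$ is dominated by its first row and column, which have norm about $\lambda=x_1/\sqrt p$. The surplus column of the spectral estimate is therefore close to a *star*,

$$w^0\approx\sqrt{\lambda/2}\,(e_1+\nu).$$

The star contributes curvature of order $\lambda/p$. If $\lambda\gg p$, a constant step overshoots.

If $\lambda\ll p$, the steps are stable, and one might expect the center and the leaves to shrink together. However, the residual $w_1w_j$ on the edges of the star is proportional to $x_j$. The *first* column cancels it by a small change in its first entry, much faster than the second column can move. After that, almost no force acts on the center. The leaves decay because they are adjacent to one another, and the center is left with mass $\lambda/2$.

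## 3 Main results

Throughout, $M^\star=xx^\top$ with $\|x\|=1$. Permuting coordinates and flipping their signs does not affect the problem, so we assume $x\ge0$ and $x_1=\|x\|_\infty$. Set

$$\mu=nx_1^2,\qquad \lambda=\frac{x_1}{\sqrt p}=\sqrt{\frac{\mu}{np}} .$$

Thus $\mu$ is the usual incoherence parameter. We study the algorithm of [MWCC20] with the rank set to two.

> **Algorithm 1 (vanilla gradient descent with one surplus column)**
>
> *Spectral initialization.* Let $(\lambda_1,\psi_1)$ and $(\lambda_2,\psi_2)$ be the unit eigenpairs of $M^0=p^{-1}\mathcal P_\Omega(M^\star)$ with the two algebraically largest eigenvalues. Set $X^0=[\sqrt{\lambda_1}\psi_1,\sqrt{\lambda_2}\psi_2]$.
>
> *Gradient updates.* For $t\ge0$, set $X^{t+1}=X^t-\eta\nabla f(X^t)$.

Both eigenvalues are positive on the events considered below.

**Definition 1.** The vector $x$ is *$\epsilon$-peaked* if

- (a) $\mu\le\log^2n$;
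- (b) $x_j^2\le(1-\log^{-2}n)\,x_1^2$ for all $j\ge2$;
- (c) at most $n^{1/4}$ entries exceed $0.9\,x_1$;
- (d) $\sum_{j:\,x_j>\epsilon x_1}x_j^2\le\log^{-2}n$.

**Theorem 1 (wrong limit).** *For every $\delta>0$ there is $\epsilon>0$ with the following property. Suppose that $x$ is $\epsilon$-peaked, $0<\eta\le1/5$, and*

$$\Big(\frac{\mu}{\epsilon^4n}\Big)^{1/3}\le p\le\epsilon^2 .$$

*Then, with probability at least $1-p-o(1)$, the iterates converge to a point $X^\infty$ with $f(X^\infty)=0$, and*

$$\Big\|X^\infty X^{\infty\top}-M^\star-\frac\lambda2e_1e_1^\top\Big\|_F\le\delta\lambda,\tag{1}$$

$$\Big|\big(X^tX^{t\top}-M^\star\big)_{11}-\frac\lambda2\Big|\le\delta\lambda\qquad\text{for all }t\ge0.\tag{2}$$

**Theorem 2 (divergence).** *There are absolute constants $\epsilon_0,C_0>0$ with the following property. Suppose that $x$ is $\epsilon_0$-peaked, $0<\eta\le1$, and*

$$\frac{\log^{10}n}n\le p\le\Big(\frac{\eta^2\mu}{C_0^2n}\Big)^{1/3}.$$

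*Then, with probability $1-o(1)$,*

$$\|X^tX^{t\top}-M^\star\|_F\ge2^{3^t-1}\lambda/3\qquad\text{for all }t\ge0.$$

The two cube-root conditions are equivalent to $\lambda\le\epsilon^2p$ and $\eta\lambda\ge C_0p$, respectively. The theorems have the following consequences.

- **One column makes the difference.** Under either set of hypotheses, $np\gg\mu^3\log^3n$. With one column and a small constant step size, the same algorithm recovers $M^\star$ exactly from the same data [MWCC20].
- **No progress in the order of the error.** The initial error is $O(\lambda)$ in Frobenius norm, by Lemma 5. By (2), the entrywise error alone stays of order $\lambda$ forever.
- **Loss of incoherence.** In Theorem 1, the first row of every iterate has squared norm about $\lambda/2$. This exceeds $\|M^\star\|_\infty$ by a factor of order $\sqrt{n/(\mu p)}$.
- **Step size.** At the nearly linear sample sizes covered by Theorem 2, avoiding divergence requires $\eta\le\operatorname{polylog}(n)/n$.

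**Corollary 1 (random matrices).** *Let $x$ be uniform on the sphere and independent of $\Omega$, let $i$ maximize $|x_i|$, and fix $\eta\in(0,1/5]$. Put $p_*=(\log n/n)^{1/3}$. With probability tending to one:*

1. *if $p/p_*\to\infty$ and $p\to0$, then $X^tX^{t\top}$ converges to $M^\star+\sqrt{\frac{\log n}{2np}}\,(e_ie_i^\top+E)$ with $\|E\|_F=o(1)$;*
2. *if $p/p_*\to0$ and $np\ge\log^{10}n$, then $\|X^t\|_F\to\infty$.*

*Proof.* Write $x=g/\|g\|$ with $g$ standard Gaussian. With probability tending to one, $\mu=(2+o(1))\log n$, which gives (a). The gap between the two largest $g_j^2$ converges in law to an exponential variable, which gives (b). Gaussian tail bounds and Markov's inequality bound the count in (c) by $n^{0.19+o(1)}$ and the sum in (d) by $n^{-\epsilon^2+o(1)}$. Hence $x$ is $\epsilon$-peaked with probability tending to one for each fixed $\epsilon$, and the theorems apply. ∎

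**Corollary 2 (every sampling rate).** *Fix $\eta\in(0,1/5]$. There are an absolute constant $p_0>0$ and a constant $\mu_0(\eta)$ such that, for every $p\in[\log^{10}n/n,\,p_0]$, some unit vector $x$ with $\mu\le\mu_0(\eta)$ satisfies*

$$\inf_{t\ge0}\|X^tX^{t\top}-M^\star\|_F\ge(np)^{-1/2}$$

*with probability at least $1-p-o(1)$.*

*Proof.* Take $\epsilon\le\min\{\epsilon_0,1/3\}$ for which Theorem 1 holds with $\delta=1/6$, and let $p_0=\epsilon^2$. Let $x_1=\sqrt{\mu/n}$ and make all other entries equal. For fixed $\mu\ge\epsilon^{-2}$ and large $n$, this vector is $\epsilon$-peaked.

If $\mu=\epsilon^{-2}$ gives $\lambda\le\epsilon^2p$, apply Theorem 1. Otherwise, multiplying $\mu$ by $\max\{1,C_0/(\eta\epsilon^2)\}^2$ gives $\eta\lambda\ge C_0p$, and Theorem 2 applies. In both cases the error is always at least $\lambda/3\ge(np)^{-1/2}$. ∎

## 4 Related work

- **Unregularized matrix completion.** The guarantee of [MWCC20] was sharpened and extended to rectangular matrices in [CLL20], still with the exact rank. Small initialization was analyzed in [KC22] for rank one. The closest positive result is due to Ma and Fattahi [MF24]. They allow any number of surplus columns and any suitably aligned start of norm at most $n^{-1/2}$, including a rescaled spectral estimate. They reach an error proportional to that norm, using a step size of order $\mu/\sqrt{np}$ in our setting. Theorem 1 covers this step size, so their rescaling cannot be omitted.
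- **Negative results.** Failures of gradient methods for specially designed sampling patterns appear in [YZLS22]. Under uniform sampling, Cai, Lu and You [CLY26, Theorem 3.4] show that the spectral estimate of a matrix with condition number $\kappa$ can be inaccurate when $p\ll\mu\kappa^2r/n$. That result concerns the initializer alone. Here the initializer has vanishing relative Frobenius error, and the lower bound holds along the entire trajectory.
- **Overparameterized matrix sensing.** There, surplus columns slow convergence without preventing recovery [ZKHC24, XDD24]. The slowdown comes from fourth-order growth of the loss; see also [DDJ24]. Lemma 3 has the corresponding exponent, although no restricted isometry is available and the minimizers form a singular set.
- **Localized eigenvectors.** It is well known that hubs create star-shaped eigenvectors [NN13, BBK19, BK26]. This is the reason for the trimming step in [KMO10]. In our setting all degrees are nearly equal, and the hub comes from the weights $x_ix_j$. Lemma 5 adapts the standard Schur complement approach to this situation.

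The passage from a Łojasiewicz inequality to finite trajectory length is classical; see [AMA05].

## 5 Analysis for the convergent regime

We fix a sufficiently small $\epsilon$ and take $n$ sufficiently large. Let $A$ be the indicator matrix of $\Omega$, and define

$$N=\{j\ge2:A_{1j}=1\},\qquad \nu=x_N/\|x_N\|,\qquad k=\lceil p^{-1}\log^4n\rceil .$$

We work on the event that $A_{11}=0$ and that the concentration bounds (F1)–(F4) of Appendix A hold. It has probability at least $1-p-o(1)$.

Put $\langle U,V\rangle_\Omega=p^{-1}\sum_{ij}A_{ij}U_{ij}V_{ij}$, with associated seminorm $\|\cdot\|_\Omega$. For $X\in\mathbb R^{n\times2}$, write

$$X=[x+h,\;w],\qquad d^2=\|h\|^2+\|w\|^2,$$

$$\Delta=XX^\top-M^\star,\qquad R=p^{-1}\mathcal P_\Omega(\Delta),\qquad \rho=\|\Delta\|_\Omega .$$

Then $f=\rho^2/4$ and $\nabla f=RX$. A subscript $t$ on a scalar denotes its value at $X^t$.

### 5.1 Step 1: characterizing the local geometry

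The three lemmas in this step need only $\mu\le\log^2n$ and $p\ge n^{-1/3}$.

**Lemma 1 (descent).** *If $d_t\le\sqrt p/20$ and $\eta\le1/5$, then $\rho_{t+1}^2\le\rho_t^2-2\eta\|\nabla f(X^t)\|_F^2$.*

*Proof.* See Appendix A.1. ∎

A small loss does not force a small error. It does force the error to be small outside a few rows.

**Lemma 2 (approximate interpolants).** *Suppose $\gamma:=d/\sqrt p+1/\log n$ is below a small absolute constant. Then there are a rotation $Q$ by an angle $O(d)$ and a set $B$ with $|B|\le2k$ for which the following holds. With $S=B^c$ and $XQ=[x+\hat h,\hat w]$, we have $\|\hat h\|+\|\hat w\|\lesssim d$ and*

$$\|\hat h_S\|+\|\hat w_S\|^2\lesssim\rho,\qquad \|\hat h\|\lesssim\rho+\frac d{\sqrt p}\min\{d,\sqrt\rho\},\tag{3}$$

$$\|\hat w_B\hat w_B^\top\|_\Omega\lesssim\rho,\qquad \|\hat h_Bv_B^\top\|_\Omega\lesssim\gamma\rho\quad\text{for }v\in\{x,\hat h,\hat w\}.\tag{4}$$

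*Proof.* See Appendix A.2. ∎

**Lemma 3 (Łojasiewicz inequality).** *Under the assumption of Lemma 2, $\|\nabla f(X)\|_F\gtrsim\rho^{3/2}/\log n$.*

*Proof.* See Appendix A.3. ∎

### 5.2 Step 2: tracking the center and the leaves

A prime on a vector means that its first coordinate is set to zero. Define

$$b=\langle\nu,w\rangle,\qquad z=w'-b\nu,\qquad \sigma^2=p^{-1}\sum_{j\in N}\Delta_{1j}^2 ,$$

so that $2\sigma^2\le\rho^2$. We follow three quantities:

$$a=h_1^2+w_1^2,\qquad \Pi=\|z\|^2+2\|h'\|^2,\qquad \Phi=\Pi+b^2+h_1^2 .$$

Here $a$ is the mass of the center and $\Pi$ measures the deviation from a star. The potential $\Phi$ controls every error coordinate except $w_1$. Set

$$\mathcal E=\epsilon\rho^2+\lambda^3/\epsilon+\|\nabla f(X)\|_F^2 .$$

**Lemma 4.** *Under the hypotheses of Theorem 1, if $d_t^2\le4\lambda$, then*

$$\Phi_{t+1}\le\Phi_t-\eta\rho_t^2+C\eta\mathcal E_t,\tag{5}$$

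$$\Pi_{t+1}\le(1+C\eta\lambda)\Pi_t-2\eta\sigma_t^2+C\eta(\epsilon\lambda^2+\mathcal E_t),\tag{6}$$

$$|a_{t+1}-a_t|\le2\eta\sigma_t^2+C\eta\mathcal E_t,\tag{7}$$

$$b_t^2\lesssim\rho_t+\epsilon\lambda,\qquad \|h^t\|\lesssim\rho_t+\lambda/\sqrt p.\tag{8}$$

*Proof.* See Appendix A.4. ∎

The growth rate in (6) is $\lambda$, although the star has curvature $\lambda/p$. This lets us follow the trajectory long enough for the leaves to decay.

### 5.3 The base case: spectral initialization

**Lemma 5.** *Suppose $x$ is $\epsilon$-peaked and $\log^{10}n/n\le p\le\epsilon^2$. Outside an event of probability $o(1)$, if $A_{11}=0$, the column signs of $X^0$ can be chosen so that*

$$\|h^0\|\lesssim\lambda,\qquad \big\|w^0-\sqrt{\lambda/2}\,(e_1+\nu)\big\|\lesssim\epsilon^{1/4}\sqrt\lambda .$$

*Proof.* See Appendix A.5. ∎

The choice of column signs does not affect $X^tX^{t\top}$.

### 5.4 Step 3: proof of Theorem 1

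By Lemma 5 and the elementary bounds (12) in Appendix A,

$$a_0,\ \Phi_0=\big(\tfrac12+O(\epsilon^{1/4})\big)\lambda,\qquad \Pi_0\lesssim\sqrt\epsilon\,\lambda,\qquad \rho_0^2\lesssim\lambda^2/p\le\epsilon^2\lambda .$$

Let $K\ge1$ be a constant to be chosen, and set

$$T_1=\lceil K/(\eta\lambda)\rceil,\qquad T_2=\lceil\lambda^{-3/2}/\eta\rceil .$$

Since $\lambda\le n^{-1/3}\log n$, we have $T_1\le T_2$ for large $n$.

**1. The iterates stay close up to time $T_2$.** Suppose $T\le T_2$ and $d_t^2\le4\lambda$ for all $t<T$. By Lemma 1, $\rho_t$ is nonincreasing up to time $T$, and $\eta\sum_{t<T}\|\nabla f(X^t)\|_F^2\le\rho_0^2$. Also $\eta T_2\lambda^3/\epsilon=o(\lambda)$. Hence

$$\eta\sum_{t<T}\mathcal E_t\le\epsilon\eta\sum_{t<T}\rho_t^2+C\epsilon^2\lambda .$$

Summing (5) gives $\Phi_T+\frac23\eta\sum_{t<T}\rho_t^2\le\frac23\lambda$, and therefore

$$\eta\sum_{t<T}\rho_t^2\le\lambda,\qquad \eta\sum_{t<T}\mathcal E_t\lesssim\epsilon\lambda.\tag{9}$$

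Now (7) gives $a_T\le2\lambda$, so $d_T^2\le\Phi_T+a_T\le3\lambda$. By induction, these bounds hold for every $T\le T_2$.

**2. The leaves decay and the center does not.** Apply the discrete Grönwall inequality to $\Pi_t+2\eta\sum_{s<t}\sigma_s^2$. By (6) and (9),

$$\Pi_{T_1}+2\eta\sum_{t<T_1}\sigma_t^2\lesssim e^{CK}\sqrt\epsilon\,\lambda.\tag{10}$$

Monotonicity and (9) give $\rho_{T_1}^2\le\lambda^2/K$. Put $\delta_1=K^{-1/2}+e^{CK}\epsilon^{1/4}$. Then (8) and (10) yield $\Phi_{T_1}\lesssim\delta_1\lambda$. Summing (5) again, this time from $T_1$, we get

$$\Phi_{T_2}+\eta\sum_{T_1\le t<T_2}\rho_t^2\lesssim\delta_1\lambda.\tag{11}$$

Inserting (9)–(11) into (7) shows that $|a_t-\lambda/2|\lesssim\delta_1\lambda$ for all $t\le T_2$.

**3. The remaining trajectory is short.** As long as $d_t^2\le4\lambda$ and $\rho_t>0$, Lemmas 1 and 3 and the concavity of $s\mapsto s^{1/4}$ give

$$\sqrt{\rho_t}-\sqrt{\rho_{t+1}}\ \ge\ \frac{\rho_t^2-\rho_{t+1}^2}{4\rho_t^{3/2}}\ \gtrsim\ \frac{\|X^{t+1}-X^t\|_F}{\log n}.$$

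If $\rho_t=0$, the sequence is constant from then on.

By (9), $\rho_{T_2}^2\le\lambda^{5/2}$. The total movement after $T_2$ is therefore $O(\lambda^{5/8}\log n)=o(\sqrt\lambda)$. In particular, the condition $d_t^2\le4\lambda$ is never violated, and $X^t$ converges. The limit is stationary, so $\rho_\infty=0$ by Lemma 3. Moreover, $|a_t-\lambda/2|\lesssim\delta_1\lambda$ for all $t$, and $\Phi_\infty\lesssim\delta_1\lambda$.

**4. Identifying the limit.** At every iterate and at the limit,

$$\Delta_{11}=a+2x_1h_1=\lambda/2+O(\delta_1\lambda).$$

Apply Lemma 2 at $X^\infty$. Since $\rho=0$, we get $\hat h=0$ and $\Delta=\hat w\hat w^\top$, with $\hat w$ supported on $B$. Furthermore,

$$\|\hat w'\|^2\le\sum_{i\in B\setminus\{1\}}\|X_i^\infty\|^2\le2\|x_B\|^2+2\Phi_\infty\lesssim\delta_1\lambda,$$

because $\|x_B\|^2\le2kp\lambda^2=o(\lambda)$. When $\delta_1\le1$, it follows that $\|\Delta-\frac\lambda2e_1e_1^\top\|_F\lesssim\sqrt{\delta_1}\,\lambda$.

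Choosing first $K$ large and then $\epsilon$ small proves (1) and (2). ∎

## 6 Analysis for the divergent regime

One overshooting step does not imply divergence. The leading part of the update is the cubic map

$$\mathcal C(D)=\mathcal P_\Omega(DD^\top)D .$$

It vanishes at arbitrarily large points, for instance at any $D$ supported on an independent set. We must therefore rule out cancellation at all future times.

### 6.1 Step 1: a monotone quantity

For $D\ne0$, let

$$\vartheta(D)=\|\mathcal P_\Omega(DD^\top)\|_F\big/\|D\|_F^2 .$$

**Lemma 6.** *Let $\Omega$ be any symmetric set and $D\ne0$ any real matrix with $n$ rows. If $\vartheta(D)^2\ge\frac12-10^{-4}$, then*

$$\|\mathcal C(D)\|_F\ge\vartheta(D)^2\|D\|_F^3\qquad\text{and}\qquad\vartheta(\mathcal C(D))\ge\vartheta(D).$$

*Proof.* See Appendix B. ∎

### 6.2 Step 2: proof of Theorem 2

Here $p\le\lambda/C_0=o(1)$. Thus, with probability $1-o(1)$, we have $A_{11}=0$, the bound (F1), and the conclusion of Lemma 5.

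Let $D^t=[h^t,w^t]$, $s_t=\eta d_t^2/p$ and $\vartheta_t=\vartheta(D^t)$. All edges of the star are observed, so $\vartheta(e_1+\nu)\ge1/\sqrt2$. The function $\vartheta$ is scale invariant and 2-Lipschitz on the unit Frobenius sphere. For small $\epsilon_0$, Lemma 5 therefore gives

$$\vartheta_0^2\ge\tfrac12-\tfrac12\cdot10^{-4},\qquad d_0^2\ge\tfrac23\lambda,\qquad s_0\ge\tfrac23C_0 .$$

The gradient decomposes as

$$\nabla f(X)=p^{-1}\mathcal C(D)+p^{-1}\mathcal P_\Omega(xh^\top+hx^\top)D+[Rx,0].$$

By (12), the last two terms have total norm at most $8d+6d^2/\sqrt p$. If $s_t\ge1$, then since $\eta\le1$,

$$D^{t+1}=-s_td_t\big(\mathcal C(D^t/d_t)+E_t\big),\qquad \|E_t\|_F\le15s_t^{-1/2}.$$

Whenever $\vartheta_t^2\ge\frac12-10^{-4}$ and $s_t$ is large, Lemma 6 now yields

$$s_{t+1}\ge s_t^3/9,\qquad \vartheta_{t+1}\ge\vartheta_t-Cs_t^{-1/2}.$$

The total decrease of $\vartheta_t$ is thus $O(s_0^{-1/2})$. For large $C_0$, both conditions persist for all $t$ by induction, and

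$$d_t^2/d_0^2=s_t/s_0\ge(s_0/3)^{3^t-1}\ge2^{3^t-1}.$$

Finally, using $d_t^2/p\ge s_t$,

$$\|X^tX^{t\top}-M^\star\|_F\ge\|\mathcal P_\Omega(X^tX^{t\top}-M^\star)\|_F\ge\vartheta_td_t^2-4\sqrt p\,d_t\ge d_t^2/2 .$$

This proves the theorem. ∎

## 7 Discussion

Exact knowledge of the rank is essential to the matrix completion guarantee of [MWCC20], even when a small constant fraction of the entries is observed. This is a limitation of the unmodified algorithm and not of the data. In Theorem 1 the error concentrates on one unobserved diagonal entry, which is the kind of defect that a constraint on row norms is designed to prevent.

Several cases remain open.

- **The critical window and small steps.** For a given $x$, we do not treat $\epsilon^2p<\lambda<C_0p/\eta$. This range includes gradient flow at sparse sampling rates.
- **Flat vectors.** Our results do not apply when all $|x_i|$ are equal.
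- **More surplus columns.** Large adjacent rows can then be orthogonal, and Lemma 3 would need a different proof.

## A Proofs for the convergent regime and the initialization

We use two published inequalities, for matrices of dimension at most $n$.

- **Norm bound** [BvH16, Corollary 3.12 and Remark 3.13]. Let a symmetric matrix have independent centered entries on and above the diagonal. Suppose they are bounded by $\ell$ and the variances in each row sum to at most $v^2$. Then its norm is $O(v+\ell\sqrt{\log n})$ with probability $1-o(1)$.
- **Matrix Chernoff** [Tro12]. Let independent positive semidefinite matrices have norm at most $\ell$, and let their sum have mean $\preceq mI$. For $\epsilon\le1$, the norm of the sum exceeds $(1+\epsilon)m$ with probability at most $ne^{-\epsilon^2m/(3\ell)}$.

Suppose $\mu\le\log^2n$ and $np\ge\log^{10}n$, so that $\lambda\le\log^{-4}n$. With probability $1-o(1)$:

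- **(F1)** $p^{-1}\sum_jA_{ij}x_j^2=1+o(1)$, uniformly in $i$.

If also $p\ge n^{-1/3}$, then with probability $1-o(1)$:

- **(F2)** $p^{-2}\sum_lA_{il}A_{jl}x_l^2=1+o(1)$, uniformly in $i\ne j$.
- **(F3)** $\|p^{-1}A-J\|\lesssim\sqrt{n/p}$ and $\|(p^{-1}A-J)_{NN}\|\lesssim\sqrt n$.
- **(F4)** Every set $T$ with $|T|\ge k$ satisfies $\sum_{i,j\in T,\,i\ne j}A_{ij}\ge p|T|^2/2$.

The first two follow from Chernoff's bound, since the summands are at most $\lambda^2$ and $n^{-1/3}\log^2n$, respectively. The terms $l\in\{i,j\}$ in (F2) are negligible. The third follows from the norm bound, after conditioning on $N$ with $|N|\le2np$ for its second part. In (F4), a given set fails with probability at most $e^{-p|T|^2/C}$, and a union bound applies.

By (F1) and Cauchy–Schwarz, for all vectors $v,y$ and sets $T$,

$$\|vy^\top\|_\Omega\le\frac{\|v\|\|y\|}{\sqrt p},\quad \|x_Tv^\top\|_\Omega\le2\|v\|,\quad \|Rv\|\le\frac{\rho\|v\|}{\sqrt p},\quad \|Rx_T\|\le2\rho,\quad \rho\le4\|h\|+\frac{d^2}{\sqrt p}.\tag{12}$$

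Property (F4) implies

$$\|v\|^2\le\sqrt2\,\|vv^\top\|_\Omega+k\|v\|_\infty^2.\tag{13}$$

To see this, put each $i$ in a random set $T$ independently with probability $v_i^2/\|v\|_\infty^2$. The sum in (F4) is always at least $p(|T|^2-k^2)/2$. Taking expectations gives $\|vv^\top\|_\Omega^2\ge(\|v\|^4-k^2\|v\|_\infty^4)/2$, and (13) follows.

Finally, when $p\ge n^{-1/3}$ we have $k\lambda^2\lesssim n^{-1/3}\log^6n$, and (F3) gives $\|M^0-M^\star\|=o(1)$.

### A.1 Proof of Lemma 1

On the ball $d\le\sqrt p/10$, (F1) bounds both $p^{-1}\sum_jA_{ij}\|X_j\|^2$ and $p^{-1}\sum_jA_{ij}x_j^2$ by $5/4$. The Hessian form in a direction $V$ is

$$\tfrac12\|XV^\top+VX^\top\|_\Omega^2+\langle XX^\top,VV^\top\rangle_\Omega-\langle xx^\top,VV^\top\rangle_\Omega .$$

Use $2\|X_i\|\|X_j\|\|V_i\|\|V_j\|\le\|X_i\|^2\|V_j\|^2+\|X_j\|^2\|V_i\|^2$, and the same inequality for $x$. The three terms are then at most $\frac52$, $\frac54$ and $\frac54$ times $\|V\|_F^2$ in absolute value. Hence $\nabla f$ is 5-Lipschitz on the ball.

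The gradient vanishes at $[x,0]$, so the step has length at most $d_t$ and stays in the ball. The standard descent inequality gives the claim. ∎

### A.2 Proof of Lemma 2

**1. Choosing the rotation.** Minimize $\sum_{i\in S_0}\|X_i-x_iq^\top\|^2$ over unit vectors $q\in\mathbb R^2$ and sets $S_0$ of size $n-2k$. Call the minimum $\omega^2$, so that $\omega\le d$.

Since $\|x_{S_0}\|=1-o(1)$, the optimal $q$ is within $3d$ of $(1,0)^\top$. Let $Q$ be the rotation with first column $q$. In the rest of this proof we drop the hats and write $XQ=[x+h,w]$. Then $\|h\|+\|w\|\lesssim d$.

Let bars denote restriction to $S_0$, and put $\tau^2=\max_{i\in S_0}(h_i^2+w_i^2)$. Optimality in $q$ gives $\langle x,\bar w\rangle=0$. Optimality in $S_0$ gives $h_i^2+w_i^2\ge\tau^2$ for all $i\notin S_0$.

**2. Solving for $h$.** Multiply $\Delta_{ij}=h_i(x_j+h_j)+x_ih_j+w_iw_j$ by $A_{ij}x_j/p$ and sum over $j\in S_0$. This gives

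$$(R\bar x)_i=\kappa_ih_i+(M^0\bar h)_i+c_iw_i,\tag{14}$$

where

$$\kappa_i=p^{-1}\sum_{j\in S_0}A_{ij}x_j(x_j+h_j)\in[\tfrac34,\tfrac54],\qquad c=p^{-1}A(x\circ\bar w).$$

By (F1), $\|c\|_\infty\le2\omega/\sqrt p$. Since $J(x\circ\bar w)=0$, (F3) gives $\|c\|\lesssim\omega\sqrt{\mu/p}$.

Take the inner product of (14) with $\bar h$ and use $M^0\succeq-o(1)I$. We obtain $\|\bar h\|\lesssim\rho+\tau\|c\|$.

Next write $h=g+\tilde h$, where $\tilde h_i=-c_iw_i/\kappa_i$. Then

$$|\tilde h_i|\le3\omega|w_i|/\sqrt p\le|w_i| ,$$

and (14) gives $\|g\|\lesssim\rho+\|\bar h\|$. Because $\mu/(kp)\le\log^{-2}n$, we conclude that

$$\|\bar h\|+\|g\|\le C\rho+o(1)(\omega^2+k\tau^2).\tag{15}$$

Expanding $\Delta$ on $S_0\times S_0$ and using (12) gives $\|\bar w\bar w^\top\|_\Omega\lesssim\rho+\|\bar h\|$. Hence, by (13),

$$\omega^2=\|\bar w\|^2+\|\bar h\|^2\lesssim\rho+\|\bar h\|+k\tau^2.\tag{16}$$

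**3. The large rows.** Let

$$B=\{i\notin S_0:\ |w_i|>\lambda\omega\log n\}.$$

For $i,j\in B$ and $v\in\{x,\tilde h,w\}$ we have $|\tilde h_iv_j|\lesssim\gamma|w_iw_j|$. For $v=x$, this follows from $|\tilde h_ix_j|\le3\lambda\omega|w_i|$.

For $v\in\{x,h,\tilde h,w\}$ we also have $\|v_B\|\lesssim\gamma\sqrt p$, so $\|gv_B^\top\|_\Omega\lesssim\gamma\|g\|$. Together these give

$$\|h_Bv_B^\top\|_\Omega\lesssim\gamma\big(\|g\|+\|w_Bw_B^\top\|_\Omega\big),\qquad v\in\{x,h,w\}.\tag{17}$$

Expand $\Delta$ on $B\times B$ and use (17). Since $\gamma$ is small,

$$\|w_Bw_B^\top\|_\Omega\lesssim\rho+\|g\|.\tag{18}$$

**4. Closing the estimates.** We claim that

$$k\tau^2\le C(\rho+\|g\|)+o(\omega^2).\tag{19}$$

There are three cases.

- If $\tau\le4\lambda\omega\log n$, then $k\tau^2=o(\omega^2)$.
- If at least $k$ indices have $|g_i|\ge\tau/2$, then $k\tau^2\le4\|g\|^2\lesssim\|g\|$.
- Otherwise, at least $k$ indices outside $S_0$ satisfy $\tau\le|h_i|+|w_i|<\tau/2+2|w_i|$. They have $|w_i|>\tau/4$ and so lie in $B$. Then (F4) gives $k\tau^2\lesssim\|w_Bw_B^\top\|_\Omega$, and (18) applies.

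Combining (15), (16) and (19) yields

$$\omega^2+k\tau^2+\|\bar h\|+\|g\|\lesssim\rho .$$

Now (4) follows from (17) and (18). For (3), the definition of $B$ gives

$$\|w_S\|^2\le\omega^2(1+2k\lambda^2\log^2n)\lesssim\rho,$$

$$\|h_S\|\lesssim\|\bar h\|+\|g\|+\lambda\omega\|c\|\log n\lesssim\rho .$$

The last step uses $\lambda\sqrt{\mu/p}\,\log n=o(1)$. Finally, $\|h\|\le\|g\|+3\omega\|w\|/\sqrt p$ and $\omega\lesssim\min\{d,\sqrt\rho\}$. ∎

### A.3 Proof of Lemma 3

Replace $X$ by $XQ$ and drop the hats. For $i\in B$, set $\beta_i=1$ if some $j\in B$ has $A_{ij}=1$ and $|w_j|\ge|w_i|$, and set $\beta_i=0$ otherwise. Then $\beta_i+\beta_j\ge1$ for every observed pair in $B\times B$.

Define a direction $V$ by

$$V_j=\big(h_j,\ \tfrac12w_j\big)\quad(j\in S),\qquad V_i=\big((\tfrac12+\beta_i)h_i,\ \beta_iw_i\big)\quad(i\in B).$$

The symmetric matrix $\Gamma=XV^\top+VX^\top$ has entries

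$$\Gamma_{ij}=\begin{cases}\Delta_{ij}+h_ih_j,&i,j\in S,\\[2pt](\frac12+\beta_i)(\Delta_{ij}-x_ih_j)+(x_i+h_i)h_j,&i\in B,\ j\in S,\\[2pt](\beta_i+\beta_j)\Delta_{ij}+O(|x_ih_j|+|h_ix_j|+|h_ih_j|),&i,j\in B.\end{cases}$$

On $\Omega$, the coefficient of $\Delta_{ij}$ is at least $1/2$. By (3), (4) and (12), the other terms have total $\Omega$-norm

$$\lesssim(\|x_B\|+\|h\|)\|h_S\|/\sqrt p+\gamma\rho\lesssim\gamma\rho .$$

Therefore

$$\langle\nabla f(X),V\rangle=\tfrac12\langle\Delta,\Gamma\rangle_\Omega\ge\rho^2/8 .$$

The definition of $\beta_i$ gives $\sum_i\beta_iw_i^4\le p\|w_Bw_B^\top\|_\Omega^2\lesssim p\rho^2$. By Cauchy–Schwarz,

$$\sum_i\beta_iw_i^2\lesssim\sqrt{kp}\,\rho\lesssim\rho\log^2n .$$

Also $\|h\|^2+\|w_S\|^2\lesssim\rho$, by (3) and $\rho\lesssim1$. Thus $\|V\|_F\lesssim\sqrt\rho\log n$, and the lemma follows from Cauchy–Schwarz. ∎

### A.4 Proof of Lemma 4

Here $d\le2\sqrt\lambda$, $\sqrt{\lambda/p}\le\epsilon$ and $\sqrt p\le\epsilon$. In particular, $\gamma\lesssim\epsilon$.

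**1. Undoing the rotation.** By Lemma 2,

$$h=(\cos\theta-1)x+y,\qquad y=\hat h\cos\theta+\hat w\sin\theta,$$

for some $|\theta|\lesssim\sqrt\lambda$. From (3),

$$\|h_S\|\lesssim\rho+\lambda,\qquad \|h\|\lesssim\rho+\lambda/\sqrt p.\tag{20}$$

Moreover,

$$\|y_S\|\lesssim\rho+\sqrt{\lambda\rho},\qquad \|y\|\lesssim\min\{\sqrt\lambda,\ \rho+\epsilon\sqrt\rho+\lambda\}.$$

These bounds give $\|y\|\|y_S\|/\sqrt p\lesssim\epsilon\rho+\lambda^2$. By (4), $\|y_By_B^\top\|_\Omega\lesssim\epsilon\rho$. By (12), $\|hh^\top-yy^\top\|_\Omega\lesssim\lambda^{3/2}$.

Also $x_1\|h\|/\sqrt p\le2\lambda^{3/2}$ and $|h_1|\|h_N\|/\sqrt p\le\|hh^\top\|_\Omega$. Altogether,

$$\zeta:=\|hh^\top\|_\Omega+(x_1+|h_1|)\frac{\|h_N\|}{\sqrt p}\ \lesssim\ \epsilon\rho+\lambda^{3/2}.$$

Consequently $\rho\zeta+\zeta^2\lesssim\mathcal E$.

**2. A lower bound on the residual among the leaves.** Let $\Delta'$ be $\Delta$ with its first row and column set to zero, and let $\rho'=\|\Delta'\|_\Omega$. Thus $\rho^2=\rho'^2+2\sigma^2$.

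By (F1) and (F2),

$$\|\nu v'^\top\|_\Omega=(1+o(1))\|v'\|\quad\text{for every }v.\tag{21}$$

Put $M_\nu=p^{-1}\mathcal P_\Omega(\nu\nu^\top)$. Since $\|\nu\|_\infty^2\le2\lambda^2$, we have $\|\nu_B\|=o(1)$, and (F3) gives $\|M_\nu-\nu\nu^\top\|\lesssim\lambda^2\sqrt n=o(1)$. Now

$$\langle\Delta',\nu\nu^\top\rangle_\Omega=w^\top M_\nu w+h^\top M_\nu h+2x_N^\top M_\nu h .$$

The first two terms sum to at least $b^2-o(\lambda)$. By (20),

$$|x_N^\top M_\nu h|\lesssim\sqrt p\,\big(\|h_S\|+o(1)\|h\|\big)\lesssim\epsilon(\rho+\lambda).$$

Applying Cauchy–Schwarz and (21), we obtain

$$b^2\le\rho'+C\epsilon(\rho+\lambda).\tag{22}$$

Together with (20), this proves (8).

**3. Proofs of (5) and (7).** Put $u=x+h$, so that $\nabla f=[Ru,Rw]$. Each of $a,\Pi,\Phi$ is a quadratic form in $(h,w)$. Its change in one step equals the linear term plus $O(\eta^2\|\nabla f\|_F^2)=O(\eta\mathcal E)$.

For $\Phi=\|w'\|^2+2\|h'\|^2+h_1^2$, the linear term is $-2\eta$ times

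$$w'^\top Rw+2h'^\top Ru+h_1(Ru)_1=\langle\Delta',\Delta'+h'h'^\top\rangle_\Omega+\sum_jR_{1j}(\Delta_{1j}+x_1h_j+2h_1h_j).$$

The right side equals $\rho'^2+\sigma^2+O(\rho\zeta)$, which proves (5).

For $a$, the corresponding expression is

$$h_1(Ru)_1+w_1(Rw)_1=\sum_jR_{1j}(\Delta_{1j}-x_1h_j)=\sigma^2+O(\rho\zeta),$$

which proves (7).

**4. Proof of (6).** For $\Pi$, the linear term is $-2\eta$ times $z^\top Rw+2h'^\top Ru=\alpha_1+\alpha_2$, where

$$\alpha_1=\langle\Delta',\ \Delta'+h'h'^\top-b\,\nu w'^\top\rangle_\Omega,\qquad \alpha_2=\sum_jR_{1j}(w_1z_j+2u_1h_j).$$

- *The term $\alpha_1$.* Let $\beta=|b|\,\|\nu w'^\top\|_\Omega$. By (21), $\beta\le b^2+\Pi+o(\lambda)\lesssim\lambda$. Then (22) gives
$$\rho'(\beta-\rho')\le\beta(\beta-\rho')_+\lesssim\lambda(\Pi+\epsilon\rho+\epsilon\lambda).$$
Since $\alpha_1\ge\rho'^2-\rho'\beta-\rho\zeta$, we get $\alpha_1\ge-C(\lambda\Pi+\epsilon\lambda^2+\mathcal E)$.

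- *The term $\alpha_2$.* Let $\chi=h_1+w_1b/\|x_N\|$. For $j\in N$,
$$\Delta_{1j}=\chi x_j+u_1h_j+w_1z_j .$$
Hence $\alpha_2=\sigma^2-\chi(Rx)_1+O(\rho\zeta)$. Because $z\perp x_N$, the same identity gives $(Rx)_1=(1+o(1))\chi+O(\zeta)$. On the other hand,
$$|(Rx)_1|\le\|Ru\|+\|Rh\|\le\|\nabla f\|_F+2\epsilon\rho .$$
Therefore $|\chi(Rx)_1|\lesssim\mathcal E$, and $\alpha_2=\sigma^2+O(\mathcal E)$.

Adding the two estimates proves (6). ∎

### A.5 Proof of Lemma 5

Let $W=M^0-xx^\top$. Its entries on and above the diagonal are independent and centered. They are bounded by $\lambda^2$ and have variances $(1-p)x_i^2x_j^2/p$. Define

$$P=\{j:x_j>\epsilon x_1\},\quad F=P^c,\qquad H=\{j:x_j>0.9x_1\},\quad L=H^c .$$

**1. Norm estimates.** The norm bound and condition (d) give $\|W_{FF}\|+\|W_{PP}\|\lesssim\epsilon\lambda$.

Write $W_{PF}=\operatorname{diag}(x_i)_{i\in P}\,Y$. The columns $y_j$ of $Y$ are independent, and $\mathbb E\,YY^\top\preceq p^{-1}I$. With probability $1-o(1)$, every $j\in F$ has at most $2p|P|+C\log n$ neighbors in $P$. In that case, since $\epsilon^2x_1^2|P|\le\log^{-2}n$,

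$$\|y_j\|^2\lesssim\epsilon^2x_1^2\Big(\frac{|P|}p+\frac{\log n}{p^2}\Big)\lesssim\frac1{p\log^2n}.$$

Apply matrix Chernoff to the matrices $y_jy_j^\top$, each replaced by zero when this bound fails. We get $\|Y\|^2\le(1+\epsilon)/p$ with probability $1-o(1)$. Consequently,

$$\|W\|\le(1+C\epsilon)\lambda,\qquad \|W_{LL}\|\le(0.9+C\epsilon)\lambda\le0.92\lambda.\tag{23}$$

Weyl's inequality and the Davis–Kahan theorem now give $\|\psi_1-x\|\lesssim\lambda$ for a suitable sign, and $\|h^0\|\lesssim\lambda$.

**2. The second eigenvalue.** By (d), (F1) and Markov's inequality, $\|\nu_P\|=o(1)$ with probability $1-o(1)$. Hence $|\nu^\top W\nu|\lesssim\epsilon\lambda$. When $A_{11}=0$,

$$We_1=x_1(x_N/p-x)=\lambda\nu+O(\epsilon\lambda).\tag{24}$$

The unit vector $v_0=(e_1+\nu)/\sqrt2$ thus satisfies $v_0^\top Wv_0=(1+O(\epsilon))\lambda$ and $|\langle x,v_0\rangle|\lesssim\epsilon$.

Let $v$ be the normalized projection of $v_0$ onto $x^\perp$. The compression of $M^0$ to $\operatorname{span}(x,v)$ has diagonal entries $1+O(\lambda)$ and $(1+O(\epsilon))\lambda$, and off-diagonal entries $O(\lambda)$. Interlacing and $\lambda_2\le\|W\|$ give

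$$\lambda_2=(1+O(\epsilon))\lambda.\tag{25}$$

**3. Separating the largest entry from its competitors.** Condition on $M^0_{LL}$, and assume the second bound in (23). This matrix has one eigenvalue near 1, and all its other eigenvalues lie in $[-0.92\lambda,0.92\lambda]$.

For $s\in[0.95\lambda,1.05\lambda]$, let $G=(sI-M^0_{LL})^{-1}$. Then $\|G\|\lesssim1/\lambda$. The identity

$$-x_L=(\|x_L\|^2-s)Gx_L+GW_{LL}x_L$$

also gives $\|Gx_L\|\lesssim1$. Put $\varphi(s)=\frac{1-p}p\sum_{j\in L}G_{jj}x_j^2$. We claim that, with probability $1-o(1)$, uniformly in $s$,

$$\big\|M^0_{HH}+M^0_{HL}GM^0_{LH}-\varphi(s)\operatorname{diag}(x_i^2)_{i\in H}\big\|\lesssim\lambda/\log^3n.\tag{26}$$

We check the terms in turn.

- By (c), $\mathbb E\|M^0_{HH}\|_F^2\le|H|^2x_1^2\lambda^2\le n^{-1/2}\lambda^2\log^2n$, and Markov's inequality applies.
- Write $M^0_{LH}=x_Lx_H^\top+W_{LH}$. The terms containing $x_L$ have norm $O(\|x_H\|^2+\lambda\|x_H\|)=O(n^{-1/4}\lambda\log n)$.
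- Fix $s$. The entries of $W_{HL}GW_{LH}$ are $\sum_{j,l\in L}W_{ij}G_{jl}W_{i'l}$, and $W_{HL}$ is independent of $G$. Remove the terms with both $i=i'$ and $j=l$. Each remaining entry has second moment at most
$$2x_1^4p^{-2}\sum_{j,l}G_{jl}^2x_j^2x_l^2\lesssim x_1^2\lambda^2 .$$
The matrix of these entries has Frobenius norm at most $\lambda/\log^3n$, except with probability $O(n^{-1/2}\log^8n)$.
- The removed sum $\sum_jG_{jj}W_{ij}^2$ has mean $\varphi(s)x_i^2$, summands of size $O(\lambda^3)$, and variance $O(\lambda^4)$. By Bernstein's inequality, its deviation is $O(\lambda^2\sqrt{\log n})=O(\lambda/\log^3n)$, except with probability $O(n^{-10})$.

Both $W_{HL}GW_{LH}$ and $x_1^2\varphi(s)$ are $O(1)$-Lipschitz in $s$. A union bound over a grid of $O(\log^3n)$ values proves (26).

Now take $s=\lambda_2$ and $\psi=\psi_2$. Both $M^0-sI$ and $M^0_{LL}-sI$ have exactly one positive eigenvalue. By additivity of inertia, the Schur complement

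$$\Sigma=M^0_{HH}-sI+M^0_{HL}GM^0_{LH}$$

is negative semidefinite. Hence (26) gives $\varphi(s)x_1^2\le s+O(\lambda/\log^3n)$. Condition (b) then implies

$$s-\varphi(s)x_i^2\ge\frac{\lambda}{2\log^2n}\qquad\text{for all }i\in H\setminus\{1\}.$$

Since $\Sigma\psi_H=0$, another use of (26) gives $\|\psi_{H\setminus\{1\}}\|\lesssim1/\log n$.

**4. The shape of the eigenvector.** Orthogonality to the leading eigenvector gives $|\langle x,\psi\rangle|\lesssim\lambda$. Thus

$$\psi^\top W\psi=\lambda_2-\langle x,\psi\rangle^2\ge(1-C\epsilon)\lambda .$$

By part 1,

$$\psi^\top W\psi\le2\|Y\|\,\|x\circ\psi_P\|\,\|\psi_F\|+C\epsilon\lambda\le\big(1-0.19\|\psi_{P\setminus H}\|^2+C\epsilon\big)\lambda .$$

Together with part 3, this shows $\|\psi_{P\setminus\{1\}}\|\lesssim\sqrt\epsilon$. Discarding these coordinates and using (24), we get

$$1-C\sqrt\epsilon\le2\langle e_1,\psi\rangle\langle\nu,\psi\rangle\le\langle v_0,\psi\rangle^2 .$$

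Hence $\|\psi-v_0\|\lesssim\epsilon^{1/4}$ for a suitable sign. With (25), this proves the lemma. ∎

## B Proof of Lemma 6

**1. Reduction to a moment inequality.** Normalize $\|D\|_F=1$, and put $\delta_0=10^{-4}$. Write

$$G=\mathcal P_\Omega(DD^\top)=\sum_lg_lv_lv_l^\top,\qquad g_1\ge\dots\ge g_n .$$

The numbers $\pi_l=\|D^\top v_l\|^2$ sum to one. Set $m_j=\sum_l\pi_lg_l^j$. Then

$$m:=m_1=\|G\|_F^2=\vartheta(D)^2,\qquad \|\mathcal C(D)\|_F^2=m_2\ge m^2 .$$

This proves the first assertion. Since $G$ is supported on $\Omega$,

$$\|\mathcal P_\Omega(GDD^\top G)\|_F\ge\langle G,GDD^\top G\rangle/\|G\|_F=m_3/\sqrt m .$$

It therefore suffices to prove $m_3\ge m\,m_2$. For every real $s$,

$$m_3-m\,m_2=\sum_l\pi_l(m-g_l)(s^2-g_l^2).\tag{27}$$

**2. The easy cases.** If $g_n\ge-m$, take $s=m$. Every term in (27) is then nonnegative.

Otherwise, let $\omega=-g_n>m$. We have $g_1\ge m$ and $\sum_lg_l^2=m$. Hence $g_1^2$ and $\omega^2$ are both at most $m-m^2\le\frac14$, and

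$$\tfrac12-\delta_0\le m\le g_1,\omega\le\tfrac12,\qquad g_l^2\le m-2m^2\le\delta_0\quad(1<l<n).$$

Take $s=g_1$ in (27). If $g_1\ge\omega$, every term is again nonnegative.

**3. The remaining case.** Suppose $\omega>g_1$, and let $\bar\pi=\sum_{1<l<n}\pi_l$. From $m\le\pi_1/2+(1-\pi_1)\sqrt{\delta_0}$ we get $\pi_n\le1-\pi_1\le4\delta_0$. Thus (27) yields

$$m_3-m\,m_2\ge\bar\pi/10-4\delta_0(\omega-g_1).\tag{28}$$

It remains to show $\omega-g_1\le30\bar\pi$.

Multiply $D$ on the right by an orthogonal matrix so that $D=[y,Z]$, where $y$ is a single column and $Z^\top v_1=0$. Then $\|Z\|_F^2\le1-\pi_1\le4\delta_0$.

The matrix $E=(I-\omega^{-2}G^2)Z$ has no component along $v_1$ or $v_n$, so $\|E\|_F^2\le\bar\pi$. The $i$th row of $G$ has norm at most $\|D_i\|$, and $\|G\|=\omega$. Therefore

$$\|Z_i\|\le\omega^{-1}\|Z\|_F\|D_i\|+\|E_i\|\le\tfrac15\|D_i\|+\|E_i\| .$$

Let $T=\{i:\|Z_i\|>|y_i|\}$. For $i\in T$ we have $\|Z_i\|\ge\|D_i\|/\sqrt2$, and so $\|D_i\|\le2\|E_i\|$. Hence $\sum_{i\in T}\|D_i\|^2\le4\bar\pi$.

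For $i,j\notin T$ we have $\operatorname{sgn}(y_i)\operatorname{sgn}(y_j)G_{ij}\ge0$, with the convention $\operatorname{sgn}(0)=1$. The Perron–Frobenius theorem and interlacing give

$$\|G_{T^cT^c}\|=\lambda_{\max}(G_{T^cT^c})\le g_1 .$$

Finally, let $v=v_n$. The equation $Gv=-\omega v$ bounds its $i$th coordinate by $\|D_i\|/\omega$, so $\|v_T\|^2\le4\bar\pi/\omega^2$. Consequently,

$$\omega=\big|v_{T^c}^\top Gv_{T^c}+2v_T^\top Gv-v_T^\top Gv_T\big|\le g_1+3\omega\|v_T\|^2\le g_1+30\bar\pi .$$

The right side of (28) is therefore nonnegative, which completes the proof. ∎
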